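\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\XOR}{\mathrm{XOR}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Universality of the Computational Barrier in Low Rank Tensor Completion from Noisy Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial-time methods for completing a noisy $k$th order tensor of side $d$ use about $d^{k/2}$ entries, although about $d$ suffice statistically. The standard evidence for this barrier is the conjectured hardness of noisy XOR, which concerns one particular tensor, of rank one and with random $\pm1$ factors. We show that this single conjecture accounts for the barrier in low rank models with an arbitrary core and an almost arbitrary factor distribution. We reduce binary noisy XOR to every such model, at every noise level above a constant. The reduction preserves, up to a constant factor, the ratio of the sample size to its computational threshold. It covers every bounded factor distribution with a density, every finite one with dyadic weights, and every other bounded one after an arbitrarily small perturbation. Consequently, under the XOR conjecture, the polynomial-time detection threshold is $d^{t/2}$, where $t$ is the least number of modes that jointly carry information about a response. Lower bounds follow for tensor completion, tensor PCA with general priors, hypergraph block models, and planted constraint satisfaction over larger alphabets. The proof combines a simplex code with a Reed--Solomon code, and uses a multivariate complete mixability theorem.
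\end{abstract}

\section{Introduction}
Consider a tensor $\bT\in\RR^{d\times\cdots\times d}$ of order $k\ge3$, with bounded entries and bounded rank. Noisy tensor completion asks for an estimate of $\bT$ from $n$ independent observations
\begin{equation}\label{eq:model}
Y=T(\omega)+\xi,
\end{equation}
where $\omega$ is uniform on $[d]^k$ and $\xi$ is a centered error of size $\sigma$. Since $\bT$ has $O(d)$ parameters, one might hope for consistency as soon as $n\gg(1+\sigma^2)d$. \citet{XYZ} treated well conditioned tensors and subgaussian errors independent of $\omega$. They proved that a second order spectral method followed by power iteration attains the minimax rate up to a logarithmic factor, provided that
\begin{equation}\label{eq:sample}
n\ge(1+\sigma^2)\,d^{k/2}\,{\rm polylog}(d).
\end{equation}
The same power of $d$ appears in \citet{BM} and \citet{MS}, and in the fully observed problem studied by \citet{ZX}.

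The belief that \eqref{eq:sample} is necessary in polynomial time rests largely on one example. If $\bT=u\otimes\cdots\otimes u$ for a vector $u$ of random signs, the data amount to random noisy parity equations. This is the noisy XOR problem, which is conjectured to be hard with $d^{k/2-\epsilon}$ equations. See, e.g., \citet{Feige}, \citet{Alekhnovich}, \citet{Daniely} and \citet{BH}. One example suffices for a lower bound over all low rank tensors. It says much less about the models to which the methods are applied, such as block models, mixed membership models, or the random tensor model
\begin{equation}\label{eq:cp}
\bT=\sum_{a=1}^r u_a\otimes\cdots\otimes u_a
\end{equation}
with independent mean zero coordinates. When the law of the coordinates is symmetric, their signs form an XOR instance. Without such a symmetry, the available evidence concerns restricted classes of algorithms: statistical queries \citep{FPV}, sums of squares \citep{KMOW}, and low degree polynomials \citep{Kunisky,FS}. To exclude all efficient algorithms, one has had to make a new conjecture for each model.

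The present article shows that, for a very wide class of models, no new conjecture is needed. Attach an independent latent vector $X_i\sim\mu$ to each index $i$. Let the law of the response at $\omega$ be any multi-affine function of $X_{\omega_1},\ldots,X_{\omega_k}$, and replace the response by pure noise with probability $1-\delta$. Let $t$ be the least number of the $k$ latent vectors that jointly carry information about the response. We construct a polynomial-time map that turns $M$ noisy XOR equations of order $K$, on $N$ variables and with bias $\beta$, into $n$ observations from this model. Here $K$ is a constant, $\beta\asymp\delta$, and
\begin{equation}\label{eq:ratio}
\frac{M\beta^2}{N^{K/2}}\asymp\frac{n\delta^2}{d^{t/2}}.
\end{equation}
The map exists whenever $\mu$ is \emph{balanced}, a property defined in Section \ref{sec:notation}. We prove that every bounded $\mu$ with an absolutely continuous component is balanced. So is every finite $\mu$ with dyadic weights, and every bounded $\mu$ is arbitrarily close to a balanced one in total variation.

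Thus, under the XOR conjecture and for $\delta$ below a constant, the signal cannot be detected in polynomial time when $n\delta^2\le d^{t/2-\epsilon}$. A second order $U$-statistic detects it when $n\delta^2\gg d^{t/2}$. For \eqref{eq:cp} with any bounded mean zero density, however skewed, it follows that no efficient estimator improves on the zero tensor when $n\le\sigma^2d^{k/2-\epsilon}$. This holds for a bounded, conditionally centered error at every sufficiently large noise level, and for Gaussian errors in the fully observed problem.

Our work belongs to the literature on average-case reductions. Hardness of tensor PCA has been derived from variants of the planted clique conjecture \citep{ZX,BB}. \citet{BBTV} related sparse noisy equations and tensor completion to dense noisy equations. Closest to us, \citet{BH} gave reductions among XOR problems of different orders and densities, including tensor PCA with sign factors, and analogous reductions among sparse equations over a fixed larger field. In these works the distribution of the factors is dictated by the reduction. Here it is prescribed in advance. To our knowledge, this is the first reduction that is tight for general factor distributions and general cores.

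The difficulty is dependence between secrets. Fourier expansion writes a model on the alphabet $\FF_2^h$ as a sum of parity terms, a standard step in \emph{solving} constraint satisfaction problems by XOR algorithms \citep{FPV,SH}. To go in the opposite direction, all the terms must be simulated together, and their secrets are related. Already for $h=2$ there are three secret sign vectors, any two of which determine the third, so a hybrid argument cannot remove them one at a time. We obtain all of them from one XOR instance of higher order, with no loss in the exponent.

The remaining sections are arranged as follows. Section \ref{sec:meth} describes the reduction, and Section \ref{sec:prelim} states its two ingredients. Section \ref{sec:main} gives the lower bounds and discusses their limits. Proofs are collected in Section \ref{sec:proofs}.

\section{Methodology}\label{sec:meth}

\subsection{Background and notation}\label{sec:notation}
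The order $k\ge3$ is fixed and $d\to\infty$. A \emph{low rank model} is a pair $(\mu,q)$. The prior $\mu$ is a compactly supported probability measure on $\RR^r$, with mean $\bar x$. The channel $q(y\mid x_1,\ldots,x_k)$ is a probability mass function on a finite set of responses $y$. It is defined for $x_j$ in the convex hull of the support of $\mu$, and is affine in each $x_j$. Every channel on a finite latent alphabet is of this form: identify the letters with the vertices of a simplex.

Let $X_1,\ldots,X_d$ be independent with law $\mu$. Write $X_\omega=(X_{\omega_1},\ldots,X_{\omega_k})$ and $\bar q=q(\cdot\mid\bar x,\ldots,\bar x)$. Under $\PP_\delta$, given the $X_i$, we observe $n$ independent pairs $(\omega,Y)$ with $\omega$ uniform on $[d]^k$ and
\begin{equation}\label{eq:Pdelta}
\PP_\delta(Y=y\mid\omega,X)=(1-\delta)\,\bar q(y)+\delta\,q(y\mid X_\omega).
\end{equation}
Thus $\PP_0$ is pure noise. The channel need not be symmetric. Models with separate factors in each mode are included by stacking those factors into one vector.

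The \emph{marginal order} of the model is the least size of a set $S\subseteq[k]$ such that
$$
\EE\big\{q(\cdot\mid X_1,\ldots,X_k)\,\big|\,X_j,\ j\in S\big\}
$$
is not almost surely equal to $\bar q$. The name is from \citet{Kunisky}, and the Boolean case is the distribution complexity of \citet{FPV}. The conditional expectation is obtained by setting $x_j=\bar x$ for $j\notin S$.

Write $H=\FF_2^h$. We call $\mu$ \emph{$h$-balanced} if there is a random array $Z=(Z(s))_{s\in H}$ of points in the support of $\mu$ such that
\begin{equation}\label{eq:balanced}
2^{-h}\sum_{s\in H}Z(s)=\bar x\quad\text{always},\qquad Z(s)\sim\mu\quad\text{for an independent uniform }s\in H.
\end{equation}
We call $\mu$ \emph{balanced} if this holds for some $h$. It then holds for every larger $h$, so we take $h\ge2$. In the terminology of \citet{WW}, $\mu$ is $2^h$-completely mixable.

An instance of $\XOR(K,N,M,\beta)$ consists of $M$ equations $(v_1,\ldots,v_K,b_0)$. The $v_l$ are independent and uniform on a set of $N$ variables, and $b_0\in\{\pm1\}$. Under the null hypothesis the signs $b_0$ are independent and uniform. Under the planted hypothesis there is a uniform secret $z\in\FF_2^N$, given which the equations are independent and
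$$
\EE(b_0\mid v,z)=\beta\,(-1)^{z(v_1)+\cdots+z(v_K)}.
$$
The \emph{advantage} of a test is the difference between its acceptance probabilities under the two hypotheses.

\begin{conjecture}[Noisy XOR]\label{conj}
For every even $K\ge4$ there is $\beta_K\in(0,1)$ with the following property. If $\epsilon>0$ is fixed, $M\le N^{O(1)}$, $\beta\le\beta_K$ and $M\beta^2\le N^{K/2-\epsilon}$, then every family of polynomial size circuits has advantage $o(1)$ on $\XOR(K,N,M,\beta)$.
\end{conjecture}

Constant $\beta$ gives the classical conjecture, also known as sparse learning parity with noise. Polynomially small $\beta$ gives the family studied by \citet{BH}, which ends at tensor PCA with sign factors. Our results at noise levels $d^{o(1)}$ use only constant $\beta$. Appendix \ref{app} shows that in this case one may also require the variables in each equation to be distinct. Algorithms may be randomized, and they read real numbers to polynomially many bits.

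\subsection{Parities on a larger alphabet}\label{sec:parity}
We first turn the binary secret into labels $s_1,\ldots,s_d\in H$ whose characters can all be observed. The idea is visible when $h=2$. Identify an index with a pair $(u,u')\in\FF_p^2$, and give it the three secret bits $z_1(u)$, $z_2(u')$ and $z_3(u+u')$. The three sums of two of these bits add up to zero, as the nonzero characters of $\FF_2^2$ do. Each sum involves two variables whose positions are independent and determine the index. Hence any of the three characters costs exactly two variables of an XOR equation.

In general, let $w=2^{h-1}$ and $K=kw$. For $d\ge2^{hw}$, choose a prime $p$ with $d^{1/w}\le p\le2d^{1/w}$. The XOR variables are the pairs $(a,u)\in(H\setminus\{0\})\times\FF_p$. Thus $N=(2^h-1)p$ and
\begin{equation}\label{eq:N}
d\le N^w\le2^{(h+1)w}d.
\end{equation}
Choose distinct points $\alpha_a\in\FF_p$ for $a\in H\setminus\{0\}$, and distinct polynomials $P_1,\ldots,P_d$ over $\FF_p$ of degree less than $w$. Such polynomial index sets go back to \citet{NW}. Draw independent uniform $\rho_1,\ldots,\rho_d\in H$, and define
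\begin{equation}\label{eq:label}
s_i=\rho_i+\sum_{a\in H\setminus\{0\}}z\big(a,P_i(\alpha_a)\big)\,a\ \in H.
\end{equation}
The reduction knows the $\rho_i$ but not the $s_i$.

For $A\in H$ write $\chi_A(s)=(-1)^{\langle A,s\rangle}$. If $A\ne0$, exactly $w$ elements $a$ satisfy $\langle A,a\rangle=1$. Let
$$
V(A,i)=\big((a,P_i(\alpha_a)):\langle A,a\rangle=1\big)
$$
be the corresponding $w$-tuple of variables, listed in a fixed order of $a$. A \emph{pattern} is an element $\mathbf A=(A_1,\ldots,A_k)$ of $H^k$, and $|\mathbf A|$ is its number of nonzero components. Algorithm \ref{alg:parity} tries to convert one XOR equation into an observation of a given pattern.

\begin{algorithm}[htbp]
\caption{\bf Parity Sampler}\label{alg:parity}
\begin{algorithmic}[1]
\State {\bf Input:} a pattern $\mathbf A$ and an equation $(v_1,\ldots,v_K,b_0)$.
\State Split $(v_1,\ldots,v_K)$ into $k$ consecutive groups of $w$ variables.
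\For{$j=1,\ldots,k$}
\If{$A_j\ne0$}
\State If group $j$ equals $V(A_j,i)$ for some $i\in[d]$, set $\omega_j=i$. Otherwise reject.
\Else
\State Reject unless group $j$ consists of $w/2$ consecutive pairs of equal variables.
\State Draw $\omega_j$ uniformly from $[d]$.
\EndIf
\EndFor
\State Return $\omega$ and $b=b_0\prod_{j}\chi_{A_j}(\rho_{\omega_j})$.
\end{algorithmic}
\end{algorithm}

\subsection{Simulating the responses}
Let $\mu$ be $h$-balanced and let the marginal order be at least $t\ge1$. Draw independent arrays $Z_1,\ldots,Z_d$ as in \eqref{eq:balanced}. The latent vectors of the simulated model will be $X_i=Z_i(s_i)$. The reduction cannot evaluate them, but it can compute the Fourier coefficients
\begin{equation}\label{eq:coef}
c_{\mathbf A}(y,\omega)=2^{-hk}\sum_{e_1,\ldots,e_k\in H}q\big(y\mid Z_{\omega_1}(e_1),\ldots,Z_{\omega_k}(e_k)\big)\prod_{j=1}^k\chi_{A_j}(e_j).
\end{equation}
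Algorithm \ref{alg:red} uses one random coefficient for each observation.

\begin{algorithm}[htbp]
\caption{\bf Reduction from Noisy XOR}\label{alg:red}
\begin{algorithmic}[1]
\State {\bf Input:} $M$ equations. Draw $\rho_1,\ldots,\rho_d$ and $Z_1,\ldots,Z_d$.
\For{$l=1,\ldots,n$}
\State Draw $\mathbf A$ uniformly from $H^k$.
\If{$|\mathbf A|<t$}
\State Output a uniform $\omega$ and an independent $Y\sim\bar q$.
\Else
\State Run Algorithm \ref{alg:parity} on unused equations until it returns a pair $(\omega,b)$.
\State Output $\omega$ and $Y\sim\bar q(\cdot)+b\,c_{\mathbf A}(\cdot,\omega)$.
\EndIf
\EndFor
\State If the equations run out at any point, declare failure.
\end{algorithmic}
\end{algorithm}

\section{Preliminary Results}\label{sec:prelim}
The reduction needs the parity sampler to be exact and economical, and it needs the prior to be balanced. We take these in turn.

\subsection{The parity sampler}
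\begin{proposition}\label{pr:parity}
Fix $z$, $\rho$ and a pattern $\mathbf A$. Algorithm \ref{alg:parity} accepts with probability at least
$$
2^{-(h+1)K}\,d^{-(k-|\mathbf A|)/2}.
$$
Given acceptance, $\omega$ is uniform on $[d]^k$. Under the planted hypothesis,
$$
\EE(b\mid\omega)=\beta\prod_{j=1}^k\chi_{A_j}(s_{\omega_j}).
$$
Under the null hypothesis, $b$ is uniform and independent of $\omega$.
\end{proposition}

A nonzero component of the pattern costs only a constant factor. A zero component costs $d^{1/2}$, which is exactly the factor by which the threshold drops when one mode is removed.

\subsection{Balanced priors}
Call $\mu$ \emph{spread out} if some convolution power of its centered version has a nonzero absolutely continuous component, relative to the linear span of its support. Examples include every distribution with a density, Dirichlet distributions, and the uniform distribution on a sphere of positive dimension.

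\begin{theorem}\label{th:balanced}
A compactly supported probability measure $\mu$ on $\RR^r$ is balanced in each of the following cases.
\begin{enumerate}
\item[(i)] It is symmetric about its mean.
\item[(ii)] It has finite support and dyadic rational weights.
\item[(iii)] It equals $(1-\epsilon)\mu'+\epsilon\,\mathbf 1_{\bar x}$, where $0<\epsilon<1$, $\mu'$ has finite support and rational weights, and $\mathbf 1_{\bar x}$ is the point mass at the mean of $\mu'$.
\item[(iv)] It is spread out.
\end{enumerate}
Moreover, every compactly supported $\mu$ is a limit in total variation of balanced measures with the same mean and the same convex hull of the support.
\end{theorem}

The substantial case is (iv). For continuous positive densities on an interval it is due to \citet{PWW}. The perturbation in the last statement leaves the channel, the rank and the marginal order unchanged.

\section{Computational Lower Bounds}\label{sec:main}

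\subsection{General reduction}
Our main theorem is unconditional.

\begin{theorem}\label{th:main}
Let $(\mu,q)$ be a low rank model with $h$-balanced prior and marginal order at least $t\ge1$. Let $d\ge2^{hw}$ and $0<\delta\le2^{-hk}$. Take $K$ and $N$ as in Section \ref{sec:parity}, and set
$$
\beta=2^{hk}\delta,\qquad M=\big\lceil2^{(h+1)K+1}\,n\,d^{(k-t)/2}\big\rceil.
$$
Algorithm \ref{alg:red} maps the planted distribution of $\XOR(K,N,M,\beta)$ to $\PP_\delta$, and the null distribution to $\PP_0$, each with total variation error at most $e^{-n/4}$. Apart from drawing the $d$ arrays, it runs in time polynomial in $d$ and $n$. Relation \eqref{eq:ratio} holds with constants that depend only on $h$ and $k$.
\end{theorem}

\begin{corollary}\label{co:test}
Assume Conjecture \ref{conj}. For all $h$ and $k$ there is $\delta_0>0$ with the following property. Let $(\mu,q)$ have an $h$-balanced prior and marginal order at least $t\ge1$. If $d^{-O(1)}\le\delta\le\delta_0$ and
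$$
n\delta^2\le d^{t/2-\epsilon}
$$
for a fixed $\epsilon>0$, then every family of polynomial size circuits has advantage $o(1)$ in testing $\PP_\delta$ against $\PP_0$.
\end{corollary}

Noisy XOR is itself a low rank model with a balanced prior. The conclusion of Corollary \ref{co:test}, taken over all models, is therefore equivalent to Conjecture \ref{conj}.

\subsection{Optimality}
The exponent $t/2$ cannot be raised for any model. The test below is essentially the trace of the second order $U$-statistic of \citet{XYZ}, applied to a marginal of the data. We include the standard calculation for completeness.

\begin{proposition}\label{pr:upper}
If $(\mu,q)$ has marginal order $t$ and $n\delta^2/d^{t/2}\to\infty$, then a polynomial-time test of $\PP_\delta$ against $\PP_0$ has advantage $1-o(1)$.
\end{proposition}

\subsection{Tensor completion and the random tensor model}
We return to \eqref{eq:model}, with $T(\omega)=f(X_\omega)$ and $|f|\le1$. Put $v=\EE f(X_1,\ldots,X_k)^2$, the limiting normalized risk of the zero estimator. We say that $(\mu,f)$ is \emph{centered to order $t$} if $f$ is affine in each argument and
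$$
\EE\big\{f(X_1,\ldots,X_k)\,\big|\,X_j,\ j\in S\big\}=0\qquad\text{whenever }|S|<t.
$$
If $\mu$ has mean zero, then $f=\langle\mathbf C,x_1\otimes\cdots\otimes x_k\rangle$ is centered to order $k$ for every core $\mathbf C$.

\begin{theorem}\label{th:est}
Assume Conjecture \ref{conj}, and fix $\epsilon>0$ and $1\le t\le k$. There is a constant $\sigma_0$, depending only on $\mu$ and $k$, with the following property. Suppose that $\sigma\le d^{O(1)}$, that
$$
n\le\sigma^2d^{t/2-\epsilon},
$$
and that one of these conditions holds.
\begin{enumerate}
\item[(a)] The prior is balanced, $(\mu,f)$ is centered to order $t$, and $\sigma\ge\sigma_0$. The response takes the values $\pm\sigma$ and has conditional mean $T(\omega)$.
\item[(b)] The prior is balanced and $(\mu,f)$ is centered to order $t$. The error is $\calN(0,\sigma^2)$ and independent of $\omega$, with $\sigma\ge\sigma_0\log d$ and $n=o(\sigma^4)$.
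\item[(c)] The prior has finite support and dyadic weights. The variable $f(X_1,\ldots,X_k)$ has mean zero and is independent of any $t-1$ of its arguments. The error is $\calN(0,\sigma^2)$ and independent of $\omega$, with $\sigma\ge\sigma_0\log d$.
\end{enumerate}
Then every polynomial-time estimator satisfies
$$
d^{-k}\,\EE\|\hat\bT-\bT\|_{\ell_2}^2\ge v-o(1).
$$
\end{theorem}

\begin{corollary}[Tensor PCA with a general prior]\label{co:pca}
Assume Conjecture \ref{conj}. Let $\mu$ be balanced and $(\mu,f)$ centered to order $t$. Suppose that every entry of $\bT$ is observed once, with independent $\calN(0,\tau^2)$ errors, where $\tau^2\ge d^{k-t/2+\epsilon}$ for a fixed $\epsilon>0$. Then the conclusion of Theorem \ref{th:est} holds.
\end{corollary}

Consider the random tensor model \eqref{eq:cp}, with $r$ fixed and the entries rescaled to lie in $[-1,1]$. Let the coordinates have any bounded mean zero distribution with a density. Then $X_i=(u_1(i),\ldots,u_r(i))$ has a balanced law, and the model is centered to order $k$. The lower bound is $\sigma^2d^{k/2-\epsilon}$, which matches \eqref{eq:sample} up to the factor $d^\epsilon$. Corollary \ref{co:pca} gives the threshold $d^{k/4}$ for $\|\bT\|_{\ell_2}/\tau$. Both statements persist if the diagonal core in \eqref{eq:cp} is replaced by any other core. Part (c) covers, for example, every tensor obtained from a Latin hypercube of side $2^h$ by assigning centered values to its symbols, with $t=k$.

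Part (a) complements \citet{YX}, who complete tensors under bounded centered errors from nearly $d$ samples, given a vector that is not orthogonal to the factors. For a rank one model with nonzero factor mean, the vector of ones serves this purpose. Part (a) shows that a zero factor mean restores the barrier for every balanced prior.

Some lower bound on the noise level is needed in (b). Take $\bT=u\otimes\cdots\otimes u$ with $\EE u(i)=0$ and $\EE u(i)^3\ne0$, and Gaussian errors of fixed variance. The average of $Y^3$ over the observations with $\omega_1=i$ estimates a nonzero multiple of $u(i)^3$ once $n\gg d$.

\subsection{Other models and limitations}
Corollary \ref{co:test} reaches well beyond completion. In each example below, $\delta$ is a sufficiently small constant.

\emph{Planted constraint satisfaction.} Take a uniform assignment over an alphabet of size $2^h$. Let each constraint reveal a random function of $k$ variables whose law is unaffected by any $t-1$ of them. Then $d^{t/2-\epsilon}$ noisy constraints are indistinguishable from pure noise. One instance is the response $(a_1,\ldots,a_k,\sum_ja_jx_j)$, with uniform nonzero $a_j\in\FF_{2^h}$. Hence binary sparse parity with noise implies its analogue over $\FF_{2^h}$ with the same exponent $k/2$. By Theorem \ref{th:balanced}(iii), the conclusion holds over \emph{every} finite alphabet if an arbitrarily small constant fraction of the variables is uninformative, that is, takes a fresh random value at each occurrence. This includes linear equations modulo $3$.

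\emph{Hypergraph block models.} With responses in $\{0,1\}$, the locations of the ones form a random hypergraph. We obtain the detection threshold $d^{t/2}$ for block models with dyadic class proportions, and for mixed membership models with any Dirichlet prior.

Three limitations should be stated. First, the noise must exceed a constant that depends on $\mu$ and $k$. Some noise is necessary, because Gaussian elimination solves noiseless XOR, but we do not reach every positive noise level. Second, some atomic priors, such as the uniform law on the vertices of a triangle, are not balanced. For these we prove hardness only after the perturbations of Theorem \ref{th:balanced}. Third, the rank is fixed, and the conjecture is used at the order $K=k2^{h-1}$ rather than at $k$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:parity}}
Let $A\ne0$. Taking the inner product of \eqref{eq:label} with $A$ gives
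\begin{equation}\label{eq:char}
\chi_A(s_i)=\chi_A(\rho_i)\prod_{v\in V(A,i)}(-1)^{z(v)}.
\end{equation}
The tuple $V(A,i)$ records the values of $P_i$ at $w$ distinct points. Since $P_i$ has degree less than $w$, the tuples $V(A,1),\ldots,V(A,d)$ are distinct.

The $k$ groups of an equation are independent, and each is uniform over $N^w$ tuples. A group with $A_j\ne0$ therefore passes with probability $d/N^w$, and given that it passes, $\omega_j$ is uniform on $[d]$. A group with $A_j=0$ passes with probability $N^{-w/2}$; here we use that $w$ is even. By \eqref{eq:N}, these probabilities are at least $2^{-(h+1)w}$ and $2^{-(h+1)w}d^{-1/2}$, respectively. Multiplying over $j$ gives the acceptance bound, and $\omega$ is uniform given acceptance.

Acceptance does not depend on $b_0$. In an accepted equation, the secret bits of a group with $A_j=0$ cancel in pairs. Hence, under the planted hypothesis,
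$$
\EE(b_0\mid\omega)=\beta\prod_{j:A_j\ne0}\ \prod_{v\in V(A_j,\omega_j)}(-1)^{z(v)}.
$$
The formula for $b$ follows from \eqref{eq:char}. It remains valid when indices or variables repeat across groups. Under the null hypothesis $b_0$, and hence $b$, is an independent uniform sign. \qed

\subsection{Proof of Theorem \ref{th:balanced}}
For (i), use the array $(X,2\bar x-X)$ with $X\sim\mu$. For (ii), list the support with the appropriate multiplicities. For (iii), let $D$ be a common denominator of the weights of $\mu'$, and take $2^h\ge D/\epsilon$. List $\mu'$ as a multiset of size $D$, repeat it $\lfloor2^h/D\rfloor$ times, and fill the remaining places with $\bar x$. The filled fraction is less than $\epsilon$. Replacing this array by the constant array $\bar x$ with a suitable probability raises the expected fraction to exactly $\epsilon$.

The last statement follows from (iv). The mean lies in the relative interior of the convex hull of the support. Mix $\mu$ with an arbitrarily small multiple of the uniform law on a small ball about the mean, taken within that hull.

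It remains to prove (iv). We may assume that $\bar x=0$ and that the support $\calK$ spans $\RR^r$. Then the covariance matrix $\Sigma$ is invertible, and $0$ is interior to the convex hull of $\calK$. Let $\mu^{*m}$ have a nonzero absolutely continuous component. We show that an array of every sufficiently large size $Q$ exists, and then take $Q=2^h$.

\paragraph{Duality.}
Let $\mathcal D$ be the compact set of $Q$-tuples in $\calK$ with sum zero. The mixtures of the empirical measures of such tuples form a convex and weakly compact set. We must show that it contains $\mu$. By the Hahn--Banach theorem, it suffices to find, for every continuous $\psi$ on $\calK$, a tuple $(x_1,\ldots,x_Q)\in\mathcal D$ with
\begin{equation}\label{eq:dual}
\sum_{i=1}^Q\psi(x_i)\le Q\int\psi\,d\mu.
\end{equation}
The lower bound on $Q$ must not depend on $\psi$.

Subtracting an affine function from $\psi$ changes the two sides of \eqref{eq:dual} equally. Consider the convex function that maps $x$ to the minimum of $\int\psi\,d\nu$ over probability measures $\nu$ on $\calK$ with mean $x$. Subtract from $\psi$ an affine function supporting it at the interior point $0$. We may thus assume that $\psi\ge0$, and that $\int\psi\,d\nu_0=0$ for some mean zero probability measure $\nu_0$ on $\calK$. In particular $\psi(x_0)=0$ for some $x_0\in\calK$. Write $I=\int\psi\,d\mu$. We call the sum of $\psi$ over a list of points, or its integral against a measure, the \emph{cost}.

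\paragraph{Small corrections.}
We claim that there are $c\in\RR^r$ and $\eta,B>0$, depending only on $\mu$, such that every point within distance $\eta$ of $c$ is a sum of $2m$ points of $\calK$ of total cost at most $2BI$.

By the Lebesgue density theorem, there are a ball $\mathbb B$ and $\alpha>0$ such that the absolutely continuous part of $\mu^{*m}$ has density at least $\alpha$ on a subset of $\mathbb B$ of volume at least $0.9|\mathbb B|$. Let $c/2$ be the center of $\mathbb B$. Let $E$ be the compact set of sums of $m$ points of $\calK$ with cost at most $BI$. Markov's inequality gives $\mu^{*m}(E^c)\le m/B$. This also holds when $I=0$, since $\psi$ then vanishes on $\calK$. With $B=10m/(\alpha|\mathbb B|)$ we obtain $|E\cap\mathbb B|\ge0.8|\mathbb B|$.

The set $x-\mathbb B$ is the translate of $\mathbb B$ by $x-c$. Choose $\eta$ so that $|\mathbb B\cup(x-\mathbb B)|\le1.5|\mathbb B|$ whenever $\|x-c\|\le\eta$. For such $x$, the sets $E\cap\mathbb B$ and $x-(E\cap\mathbb B)$ must intersect. Hence $x\in E+E$, as claimed.

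\paragraph{Rounding.}
Set
$$
R=\max_{x\in\calK}\|x\|,\qquad L=\lceil2(r+2)R/\eta\rceil,\qquad\Lambda=1+\max_{x\in\calK}|\langle\Sigma^{-1}c,x\rangle|,
$$
and let $Q\ge2L(m+\Lambda+B)$. The measure
$$
\nu_1(dx)=\big(\Lambda-\langle\Sigma^{-1}c,x\rangle\big)\,\mu(dx)
$$
is nonnegative. It has mass $\Lambda$, first moment $-c$, and cost at most $2\Lambda I$. Therefore
$$
\nu=L\nu_1+(Q-2mL-L\Lambda)\,\nu_0
$$
has mass $Q-2mL$, first moment $-Lc$, and cost at most $2L\Lambda I$. By Carath\'eodory's theorem, a measure on at most $r+2$ points of $\calK$ has the same mass, first moment and cost.

Round its weights down to integers. The mass removed is an integer not exceeding $r+2$, and we place it at $x_0$. This gives $Q-2mL$ points of cost at most $2L\Lambda I$. Their sum is $-Lc-e$ for some $e$ with $\|e\|\le2(r+2)R\le L\eta$. By the claim, $c+e/L$ is a sum of $2m$ points of cost at most $2BI$. Append $L$ copies of these points. The resulting $Q$ points sum to zero and have cost at most $2L(\Lambda+B)I\le QI$. This proves \eqref{eq:dual}. \qed

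\subsection{Proof of Theorem \ref{th:main}}
\paragraph{The Fourier coefficients.}
Fix the arrays and $\omega$, and write
$$
F_y(e_1,\ldots,e_k)=q\big(y\mid Z_{\omega_1}(e_1),\ldots,Z_{\omega_k}(e_k)\big).
$$
By \eqref{eq:balanced} and because $q$ is affine in each argument, averaging $F_y$ over $e_j$ replaces the $j$th argument of $q$ by $\bar x$. If $|S|<t$, then $q$ with $\bar x$ in all positions outside $S$ equals $\bar q$ almost everywhere. By continuity, it does so at all points of the support. Hence the average of $F_y$ over $(e_j)_{j\notin S}$ is the constant $\bar q(y)$. It follows that
$$
c_{\mathbf 0}(y,\omega)=\bar q(y),\qquad c_{\mathbf A}(y,\omega)=0\quad\text{for }1\le|\mathbf A|<t.
$$
Since $F_y\ge0$, we have $|c_{\mathbf A}(y,\omega)|\le c_{\mathbf 0}(y,\omega)=\bar q(y)$. Since $\sum_yF_y=1$, we have $\sum_yc_{\mathbf A}(y,\omega)=0$ for $\mathbf A\ne\mathbf 0$. Thus $\bar q\pm c_{\mathbf A}$ are probability mass functions, and Algorithm \ref{alg:red} is well defined.

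Fourier inversion at the point $(s_{\omega_1},\ldots,s_{\omega_k})$, with $X_i=Z_i(s_i)$, gives
\begin{equation}\label{eq:inv}
q(y\mid X_\omega)-\bar q(y)=\sum_{|\mathbf A|\ge t}c_{\mathbf A}(y,\omega)\prod_{j=1}^k\chi_{A_j}(s_{\omega_j}).
\end{equation}
This is a pointwise identity, so it also holds when $\omega$ has repeated indices.

\paragraph{The law of the output.}
Suppose first that the supply of equations is unlimited. Condition on $z$, $\rho$ and the arrays. The outputs are independent and identically distributed, because each uses fresh equations and fresh randomness. By Proposition \ref{pr:parity}, $\omega$ is uniform whatever the pattern, and so it is independent of the pattern. Under the planted hypothesis, Proposition \ref{pr:parity} and \eqref{eq:inv} give
\begin{align*}
\PP(Y=y\mid\omega)&=\bar q(y)+2^{-hk}\beta\sum_{|\mathbf A|\ge t}c_{\mathbf A}(y,\omega)\prod_{j=1}^k\chi_{A_j}(s_{\omega_j})\\
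&=\bar q(y)+\delta\big\{q(y\mid X_\omega)-\bar q(y)\big\}.
\end{align*}
This is \eqref{eq:Pdelta}, and it depends on the conditioning only through $X_1,\ldots,X_d$. For every fixed $z$, the shifts $\rho_i$ make $s_1,\ldots,s_d$ independent and uniform, and independent of the arrays. So the $X_i$ are independent with law $\mu$, and the output has law exactly $\PP_\delta$. Under the null hypothesis $\EE(b\mid\omega)=0$, and the output has law exactly $\PP_0$.

\paragraph{The number of equations.}
Given the past, each call to Algorithm \ref{alg:parity} accepts with probability at least $\pi=2^{-(h+1)K}d^{-(k-t)/2}$. At most $n$ acceptances are needed, and $M\pi\ge2n$. By the Chernoff bound, the failure probability is at most
$$
\PP\{{\rm Binomial}(M,\pi)<n\}\le e^{-n/4}.
$$
Finally, \eqref{eq:N} gives $N^{K/2}\asymp d^{k/2}$, from which \eqref{eq:ratio} follows. \qed

\subsection{Proof of Corollary \ref{co:test}}
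Take $\delta_0=2^{-hk}\beta_K$. We may assume that $\epsilon<t/2$. A test can ignore observations, so we may also take $n=\lfloor\delta^{-2}d^{t/2-\epsilon}\rfloor$, which tends to infinity. Suppose that a test has advantage bounded away from zero for infinitely many $d$. Composing it with Algorithm \ref{alg:red} gives such a test for $\XOR(K,N,M,\beta)$, for infinitely many $N$. Here $\beta\le\beta_K$, $M\le N^{O(1)}$, and for large $N$
$$
M\beta^2\le Cd^{k/2-\epsilon}\le CN^{K/2-w\epsilon}\le N^{K/2-\epsilon}.
$$

The advantage is an average over the arrays $Z_i$, so they can be fixed at values that retain it. The reduction then involves only polynomially many transition probabilities. These can be rounded to $O(\log d)$ bits and stored in the circuit, at a cost of $o(1)$ in advantage. This contradicts Conjecture \ref{conj}. \qed

\subsection{Proof of Proposition \ref{pr:upper}}
Choose $S$ of size $t$ and a response $y$ such that
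$$
g=\EE\{q(y\mid X_1,\ldots,X_k)\mid X_j,\ j\in S\}-\bar q(y)
$$
satisfies $\EE g^2>0$. Denote the observations by $(\omega^{(l)},Y_l)$. Put $\psi_l=\mathbf 1\{Y_l=y\}-\bar q(y)$ and
$$
U=\frac{d^t}{n(n-1)}\sum_{l\ne l'}\psi_l\psi_{l'}\,\mathbf 1\{\omega^{(l)}_S=\omega^{(l')}_S\}.
$$
Let $\hat g(\omega_S)$ be the average of $q(y\mid X_\omega)-\bar q(y)$ over the indices outside $S$. Under $\PP_\delta$,
$$
\EE(U\mid X)=\delta^2d^{-t}\sum_{\omega_S}\hat g(\omega_S)^2.
$$
The factor multiplying $\delta^2$ is a bounded $V$-statistic in the $X_i$, and it converges in probability to $\EE g^2$. Under $\PP_0$ the mean of $U$ is zero.

Under either law, given $X$, the kernel of $U$ has second moment at most $d^t$. Its conditional mean given one observation is at most $\delta$ in absolute value. Hoeffding's variance formula gives
$$
{\rm Var}(U/\delta^2\mid X)\le\frac4{n\delta^2}+\frac{2d^t}{n(n-1)\delta^4}\to0.
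$$
The test that compares $U/\delta^2$ with $\EE g^2/2$ therefore has advantage $1-o(1)$. \qed

\subsection{Proofs of Theorem \ref{th:est} and Corollary \ref{co:pca}}
We may assume that $\epsilon<t/2$. In cases (a) and (b), let $q$ be the channel with responses $\pm1$ and mean $f(x)$. In case (c), let $q$ be the channel that outputs $f(x)$. In all cases the marginal order is at least $t$. The responses lie in $[-1,1]$, and under $\PP_\delta$ they have conditional mean $\delta T(\omega)$. Take $\sigma_0=3/\delta_0$. Set $\delta=1/\sigma$ in case (a), and $\delta=3(\log d)/\sigma$ in cases (b) and (c). Then $\delta\le\delta_0$.

\paragraph{Changing the error distribution.}
We convert $n$ observations from $\PP_\delta$ into $n$ observations from \eqref{eq:model}, with total variation error $o(1)$ given $X$. In case (a), multiply the responses by $\sigma$.

In the other cases we use a signed kernel, in the manner of \citet{LBP}. Let $\varphi_a$ be the density of $\calN(a,\sigma^2)$. For a response $a$, put
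$$
\bar\varphi=\sum_{a'}\bar q(a')\varphi_{a'},\qquad\kappa_a=\bar\varphi+\delta^{-1}(\varphi_a-\bar\varphi).
$$
Each $\kappa_a$ integrates to one, and
\begin{equation}\label{eq:kernel}
\sum_a\big\{(1-\delta)\bar q(a)+\delta q(a\mid x)\big\}\kappa_a=\sum_aq(a\mid x)\varphi_a.
\end{equation}
On the interval $J=[-\sigma\log d,\sigma\log d]$, for any two responses $a$ and $a'$,
$$
|\log(\varphi_a/\varphi_{a'})|\le(2\sigma\log d+2)/\sigma^2\le\delta.
$$
Hence $0\le\kappa_a\le3\bar\varphi$ on $J$. The integral of $|\kappa_a|$ outside $J$ is smaller than any power of $1/d$. Given a response $a$, draw from the normalized restriction of $\kappa_a$ to $J$, by rejection sampling from $\bar\varphi$. Up to a total error $o(1)$, the new responses have the density in \eqref{eq:kernel}.

In case (c) this density is exactly $\varphi_{T(\omega)}$. In case (b) it is the density of $W+\calN(0,\sigma^2)$, where $W=\pm1$ has mean $T=T(\omega)$. Expanding in Hermite polynomials, its $\chi^2$ divergence from $\varphi_T$ is
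$$
\sum_{l\ge2}\frac{\{\EE(W-T)^l\}^2}{l!\,\sigma^{2l}}\le e^4\sigma^{-4}.
$$
The Kullback--Leibler divergence of the $n$ observations is thus at most $e^4n\sigma^{-4}=o(1)$, and Pinsker's inequality completes the conversion.

\paragraph{From estimation to testing.}
Suppose that an estimator has normalized risk at most $v-\gamma$ for some $\gamma>0$ and infinitely many $d$. Truncating its entries to $[-1,1]$ does not increase the risk. The loss is then bounded, so applying the estimator to converted data changes the risk by $o(1)$. Write $\theta=d^{-k}\langle\hat\bT,\bT\rangle$. Since $d^{-k}\EE\|\bT\|_{\ell_2}^2\to v$,
$$
2\,\EE\theta\ge d^{-k}\EE\|\bT\|_{\ell_2}^2-d^{-k}\EE\|\hat\bT-\bT\|_{\ell_2}^2\ge\gamma-o(1).
$$
As $\theta\le1$, it follows that $\PP(\theta\ge\gamma/4)\ge\gamma/4-o(1)$.

Take $n'=\lceil\delta^{-2}\log d\rceil$ further, unconverted observations, and compute
$$
\hat\theta=\frac1{n'\delta}\sum_{l=1}^{n'}Y_l\,\hat T(\omega^{(l)}).
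$$
Given $X$ and $\hat\bT$, its mean is $\theta$ under $\PP_\delta$ and zero under $\PP_0$. Its conditional variance is at most $1/\log d$ under both. The test $\hat\theta>\gamma/8$ therefore has advantage at least $\gamma/4-o(1)$. But $(n+n')\delta^2\le d^{t/2-\epsilon/2}$ for large $d$, contradicting Corollary \ref{co:test}. This proves Theorem \ref{th:est}.

\paragraph{The fully observed problem.}
Noise can always be added, so we may assume that $\tau^2=d^{k-t/2+\epsilon}$. Set
$$
m=\lceil\log^2d\rceil,\qquad n=2md^k,\qquad\sigma^2=m\tau^2.
$$
Then $n/\sigma^2=2d^{t/2-\epsilon}$ and $n/\sigma^4\le2d^{-2\epsilon}$, so case (b) applies with $\epsilon/2$ in place of $\epsilon$. With probability at least $1-d^ke^{-m/4}\to1$, every entry is observed at least $m$ times. Averaging its first $m$ observations gives $\bT$ plus independent $\calN(0,\tau^2)$ errors. An estimator violating Corollary \ref{co:pca} would therefore violate Theorem \ref{th:est}(b). \qed

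\appendix

\section{Equations with Distinct Variables}\label{app}
The XOR conjecture is often stated for equations on uniformly random sets of $K$ distinct variables. For constant bias, that version implies ours. The proof multiplies pairs of equations, as in the resolution reductions of \citet{BH}.

\begin{lemma}
Fix an even $K\ge4$ and $\beta,\epsilon\in(0,1)$. Suppose that we are given $M_0=\lceil N^{K/2-\epsilon/3}\rceil$ equations of bias $\beta$ on uniform $K$-subsets of $[2N]$. Then in polynomial time we can produce an instance of $\XOR(K,N,\lfloor N^{K/2-\epsilon}\rfloor,\beta^2)$, with total variation error $o(1)$ under both hypotheses.
\end{lemma}

\begin{proof}
An equation with repetitions depends on the secret only through the set $O$ of variables that occur an odd number of times. If $|O|=2l$, then at most $K/2+l$ distinct variables occur, an event of probability $O(N^{l-K/2})$. Given $l$, the set $O$ is uniform, and the tuple can be drawn given $O$.

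First draw the value of $l$ for every output equation. By Markov's inequality, with probability $1-o(1)$ none has $l=0$, and at most $N^{l-5\epsilon/6}$ have any given $l\ge1$. It suffices to supply, for each $1\le l\le K/2$, that many independent equations of bias $\beta^2$ on uniform $2l$-subsets of $[N]$.

Split the input into $K/2$ batches of nearly equal size. In batch $l$, keep the equations with exactly $l$ variables in $[N]$; each equation is kept with probability bounded below. Group them by their other $K-l$ variables. The number of possible groups is of order $N^{K-l}\gg M_0$. Hence the number of groups with at least two equations has mean of order
$$
M_0^2N^{l-K}\asymp N^{l-2\epsilon/3}.
$$
Its variance is at most its mean, by negative association of multinomial counts.

Multiply the first two equations in each such group. Discard the pair if it shares a variable in $[N]$, which happens with probability $O(1/N)$. The variables outside $[N]$ cancel. Given the groups and the secret, the remaining products are independent equations on uniform $2l$-subsets of $[N]$. They have bias $\beta^2$ under the planted hypothesis and uniform signs under the null. With probability $1-o(1)$ there are more than $N^{l-5\epsilon/6}$ of them.
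\end{proof}

\end{document}
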